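# Interactive Preference Elicitation with Noisy Answers: the Optimal Price of Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recommender asks a user to compare pairs of alternatives, each described by $p$ criteria. The user has an unknown weighted-average utility, and answers wrongly with probability at most $\rho<1/2$. Escamocher et al. proved that the error probability of their elicitation method can be made arbitrarily small. They assume that a given finite set of models contains one equivalent to the user's and that no query is neglected, and they do not bound the number of queries. We remove both assumptions and determine, up to a universal constant factor, the best worst-case rate of convergence. For $p\ge3$ and small $\delta$, recommending an $\varepsilon$-optimal alternative with probability $1-\delta$ takes $\Theta\big(p\log(1/\varepsilon)\log(1/\delta)/D\big)$ queries, where $D=(1-2\rho)\ln\frac{1-\rho}{\rho}$. The costs of accuracy and confidence therefore multiply. For the exactly optimal alternative, with criteria scored in $\{0,\dots,q\}$, the answer is $\Theta\big(p\log(pq)\log(1/\delta)/D\big)$, including the binary case $q=1$.

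*Keywords:* Preference Elicitation, Noisy comparisons, Query complexity, Decision-making

## 1. Introduction

### 1.1. Motivation

When a user's answers may be wrong, a recommender has to spend queries on confirming what it believes. Escamocher, Pourkhajouei, Toffano, Viappiani and Wilson [1] count the answers that contradict each model in a finite set $\mathcal W'$. They stop when all models within $\kappa$ of the smallest count have the same best alternative.

Their main result (Theorems 1 and 2, and Corollary 2) is that this process terminates almost surely, and that its error probability tends to zero as $\kappa\to\infty$. It assumes that some model in $\mathcal W'$ answers every query as the true model does, and that an infinite run asks every query infinitely often. Ties between alternatives are also excluded. We ask how quickly the error can be driven to zero, as a function of the number of queries, without these assumptions.

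### 1.2. Elicitation with Guarantees

Earlier work falls into two groups, according to whether answers are reliable. We write $n$ for the number of alternatives.

With *reliable answers*, Nanongkai et al. [2] reach regret $\varepsilon$ with $O(p\log(p/\varepsilon))$ queries by showing artificial alternatives, and prove a lower bound of $\Omega(p\log(1/\varepsilon))$. For queries between real alternatives, the main tool is the inference dimension of Kane, Lovett, Moran and Zhang [3]. They also give an example in $\mathbb R^3$ for which $\Omega(n)$ queries are needed.

Building on [3], Zhang, Tatti and Gionis [4] use $O(t\log t\log n)$ queries, with $t=p\log(2p/\varepsilon)$. Cohen-Addad et al. [5] obtain the same form of bound for exact optimisation, with $t$ the conic dimension, which is $O(p\log p)$ for binary vectors. They also show that optimality has a certificate of at most $t$ comparisons, and find one by the ellipsoid method.

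With *noisy answers*, finding the best of $n$ unstructured items takes $\Theta(n\log(1/\delta))$ queries for fixed $\rho$ [6]. Chen and Wong [7, 8] give algorithms for linear utilities under random and persistent errors.

Repeating each query of [4, 5] multiplies their whole bound by $\log(1/\delta)$. Repeating only the queries of a certificate, in the manner of [9], would reduce this coefficient to $t$, once the certificate has been found. In the other direction, [2] and [6] give the sum $\Omega(p\log(1/\varepsilon)+p\log(1/\delta))$. We know of no earlier matching bounds.

### 1.3. Our Contribution

Let $Q$ be the worst-case expected number of queries needed for confidence $1-\delta$. For $p\ge3$ and $\delta\le1/8$ we prove

$$\Omega\Big(\frac{k\ln(1/\delta)}{D}\Big)\;\le\;Q\;\le\;\frac{42\,k\ln(2/\delta)}{D}+O\Big(\frac{k\log k\log N}{(1-2\rho)^2}\Big),\tag{1}$$

with universal constants, in the following three settings.

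| Setting | Goal | Scores | Order of $k$ | Order of $\log N$ |
|---|---|---|---|---|
| (a) | $\varepsilon$-optimal | real | $\min\{n,\ p\log(1/\varepsilon)\}$ | $\log\min\{n,\ p/\varepsilon\}$ |
| (b) | optimal | $\{0,\dots,q\}$ | $\min\{n,\ p\log(pq)\}$ | $\log n$ |
| (c) | optimal | real | $n$ | $\log n$ |

The main results are (a) and (b). Setting (c), which recovers the conclusion of [1] for arbitrary alternatives, essentially combines [3] and [6].

In (a), the lower bound turns the earlier sum into a product. The upper bound removes the term $p\log p$ that the inference-dimension estimates leave in the coefficient, and its additive cost is nearly linear in $p$ however large $n$ is. In (b), the lower bound also shows that the $O(p\log p)$ estimate for the conic dimension of binary vectors is tight.

Section 2 fixes the setting. Section 3 gives the stopping criterion, and Section 4 the choice of queries. Sections 5 and 6 prove the upper and lower bounds, and Section 7 discusses what remains open.

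## 2. Problem Setting

### 2.1. Utility function

Let $A\subset\mathbb R^p$ consist of $n\ge2$ alternatives, and let $\mathcal W$ be the set of non-negative vectors in $\mathbb R^p$ whose entries sum to 1. The utility of $\alpha$ is $w^*\cdot\alpha$, for an unknown $w^*\in\mathcal W$. For $w\in\mathbb R^p$, let $d(w)=\max_{\alpha,\beta\in A}w\cdot(\alpha-\beta)$ be the range of the utilities.

**Definition 1.** *An alternative $\alpha$ is $\varepsilon$-optimal for $w$ if $w\cdot(\beta-\alpha)\le\varepsilon\,d(w)$ for all $\beta\in A$.*

If $A\subset[0,1]^p$ and $w\in\mathcal W$, this implies that the regret is at most $\varepsilon$.

Let $V$ be the span of the differences of alternatives, and let $r=\dim V\le p$. Volumes and determinants are taken in $V$.

### 2.2. Queries and user model

A query is a pair $(\alpha,\beta)$ of distinct alternatives. As in [1], the correct answer is $\alpha$ exactly when $w^*\cdot\alpha\ge w^*\cdot\beta$. Our algorithm presents each pair in the order of a fixed enumeration of $A$. Correct answers then define a strict total order on $A$, even if there are ties, which we call the *true order*.

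We assume that, conditionally on everything that has happened so far, each answer is wrong with probability at most $\rho\in(0,1/2)$. Put
$$\lambda=\frac{\rho}{1-\rho},\qquad D=(1-2\rho)\ln(1/\lambda).$$
An algorithm is *$\delta$-correct* if, for every $w^*\in\mathcal W$ and every such user, it terminates almost surely and returns an $\varepsilon$-optimal alternative with probability at least $1-\delta$.

### 2.3. The three settings

- **(a)** $0<\varepsilon\le1/2$. Set $k=\min\{n,\lfloor2p\log_2(16/\varepsilon)\rfloor\}$ and $N=\min\{n,\lceil50p^4/\varepsilon\rceil\}$.
- **(b)** $\varepsilon=0$ and $A\subseteq\{0,\dots,q\}^p$. Set $k=\min\{n,\lfloor2p\log_2(4pq)\rfloor+1\}$ and $N=n$.
- **(c)** $\varepsilon=0$ and $A$ is arbitrary. Set $k=N=n$.

In every setting, $r+1\le k$ and $\log N=O(k)$.

## 3. The Idea Behind Our Approach

We first search for a recommendation and a small body of evidence for it, at a cost independent of the required confidence. We then confirm only that evidence. This separation of searching from verifying is familiar from bandit problems [9].

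### 3.1. Sorted lists and covered alternatives

For a list $S=(s_0,\dots,s_l)$ of alternatives, define the zonotope
$$Z(S)=\Big\{\sum_{i=1}^lt_i(s_{i-1}-s_i):|t_i|\le1\Big\},$$
which is $\{0\}$ when $l=0$. We say that $w$ *sorts* $S$ if $w\cdot s_0\ge\dots\ge w\cdot s_l$. In that case $|w\cdot z|\le w\cdot(s_0-s_l)$ for all $z\in Z(S)$.

Let the *frame* $B$ be a list, in any order, of $r+1$ alternatives spanning a simplex of maximum volume.

**Definition 2.** *The list $S$ covers $x$ if, for some $j$,*
$$x-s_j\in Z(s_0,\dots,s_j)+\tfrac\varepsilon2Z(B).$$

**Lemma 1.** *Suppose that $S$ covers $x$.*

*(i) Every list having $S$ as a sublist covers $x$.*

*(ii) If $w$ sorts $S$ and $B$, then $w\cdot x\le w\cdot s_0+\frac\varepsilon2d(w)$.*

*Proof:* (i) The consecutive differences of a sublist are sums of disjoint runs of consecutive differences of the longer list. So the zonotope of the prefix ending at $s_j$ can only grow.

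(ii) We have $w\cdot(x-s_j)\le w\cdot(s_0-s_j)+\frac\varepsilon2d(w)$. □

Inference from consecutive differences, and the counting argument for (b) below, are due to [3]. In (a), measuring the tolerance by $Z(B)$ rather than by a ball is what avoids a factor $\log p$.

**Proposition 1.** *Every non-empty list of distinct alternatives has a sublist of at most $k$ elements that covers all of its elements.*

*Proof:* Scan the list, keeping its first element $t_0$. If $t_0,\dots,t_i$ have been kept so far, put
$$C_i=Z(t_0,\dots,t_i)+\tfrac\varepsilon2Z(B),$$
and keep the next element $x$ exactly when $x-t_i\notin C_i$. The final sublist $(t_0,\dots,t_l)$ covers every element. Clearly $l+1\le n$, which settles (c). Write $y_i=t_i-t_{i-1}$, so that $y_i\notin C_{i-1}$.

(a) The set $C_i$ contains $C_{i-1}+y_i$ and $C_{i-1}-y_i$. These are disjoint, since $C_{i-1}$ is convex and symmetric and does not contain $y_i$. Hence $\operatorname{vol}C_l\ge2^l\operatorname{vol}C_0$.

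The volume of a sum of segments $[-z_i,z_i]$ is $2^r$ times the sum of $|\det|$ over all $r$-element subfamilies of the $z_i$ [10]. Let $\Delta$ be $r!$ times the volume of the frame simplex. Then $\operatorname{vol}C_0=\varepsilon^r\Delta$, whatever the order of $B$.

Any $r$ differences of alternatives have determinant at most $2^r\Delta$ in absolute value. To see this, fix $b\in A$, write each $\alpha-\beta$ as $(\alpha-b)-(\beta-b)$, and expand. Each of the $2^r$ terms is at most $\Delta$ in absolute value, by the choice of $B$. Since $C_l$ has $l+r$ generators,
$$2^l\varepsilon^r\Delta\le4^r\binom{l+r}{r}\Delta .$$
The binomial theorem gives $\binom{l+r}{r}3^{-r}\le(4/3)^{l+r}$. Therefore $(3/2)^l\le(16/\varepsilon)^r$, and so $l\le1.71\,p\log_2(16/\varepsilon)$. As $\log_2(16/\varepsilon)\ge5$, we obtain $l+1\le2p\log_2(16/\varepsilon)$.

(b) The $2^l$ subset sums of the $y_i$ are distinct. Otherwise, the largest index $i$ on which two subsets with equal sums differ would satisfy $y_i\in C_{i-1}$. Each coordinate of these sums takes at most $lq+1$ values. So, for $l\ge1$,
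$$l\le p\log_2(2lq)=p\log_2(4pq)+p\log_2\frac{l}{2p}\le p\log_2(4pq)+\frac l2 ,$$
which gives $l\le2p\log_2(4pq)$. □

### 3.2. Stopping criterion

A vector $w$ *violates* the statement $\alpha\succcurlyeq\beta$ if $w\cdot\alpha<w\cdot\beta$.

**Definition 3.** *A $\kappa$-certificate for $\hat\alpha$ is a finite family of statements, each with a positive integer strength, with the following property. Every $w$ for which $\hat\alpha$ is not $\varepsilon$-optimal violates statements of total strength at least $\kappa$.*

To *check* a statement $\alpha\succcurlyeq\beta$ of strength $s$, we repeat the query until $\alpha$ leads by $s$ answers (a pass) or $\beta$ leads by $H$ answers (a failure). The threshold $H$ is fixed in Section 5.1. We stop when all statements of a certificate pass. The parameter $\kappa$ thus acts like the margin of mistakes in [1], but against all weights vectors at once.

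### 3.3. Structure of algorithm

**Algorithm 1** (inputs: $A$, $\varepsilon$, and positive integers $\kappa$ and $h_0$)

For $h=h_0,\,2h_0,\,4h_0,\dots$, make the following *attempt*.

1. Select a set $A'\subseteq A$ of at most $N$ representatives (Section 4.1).
2. Build a recommendation $\hat\alpha$ and a $\kappa$-certificate for it (Section 4.2).
3. Check each statement with fresh queries. If all pass, return $\hat\alpha$.

Steps 1 and 2 may abandon the attempt. The number $h$ controls how carefully their comparisons are made. Because $h$ doubles, the algorithm need not know $\rho$, and one may always take $h_0=1$.

## 4. Query Selection

Each step has two guarantees. One holds whatever the outcomes of the comparisons, and the other holds when those outcomes agree with the true order.

### 4.1. Choosing representatives

If $N=n$, take $A'=A$ and record no statements. Otherwise we are in setting (a). Put $\eta=\varepsilon/(50p^4)$ and $M=\lfloor4p\ln(1/\eta)\rfloor$. (If $N=n$, put $M=0$.) We maintain a polytope $K$, initially
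$$K_0=\{v\in V:d(v)\le1\}.$$

Call a pair with difference $y$ *balanced* if each of the sets $\{v\in K:v\cdot y>\eta\}$ and $\{v\in K:v\cdot y<-\eta\}$ has at least a quarter of the volume of $K$. While a balanced pair exists, compare it. If $\alpha$ beats $\beta$, record $\alpha\succcurlyeq\beta$ and add the constraint $v\cdot(\alpha-\beta)\ge-\eta$ to $K$. Abandon the attempt if more than $M$ comparisons would be needed.

Let $c$ be the centroid of the final $K$, which has positive volume. The numbers $c\cdot\alpha$ lie in an interval of length 1. Divide this into $N=\lceil1/\eta\rceil$ equal parts, and let $A'$ contain one alternative from each occupied part.

We use two classical facts about a convex body $K$ of dimension $r$ with centroid $c$:

- every closed half-space containing $c$ holds at least $1/e$ of its volume [11];
- $-(K-c)\subseteq r(K-c)$ [12].

The selection of few constraints in the next proof is a simple form of the quantitative Steinitz theorem [13, 14].

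**Proposition 2.** *(i) If all outcomes agree with the true order, this step does not abandon the attempt.*

*(ii) Whenever the step finishes, one can select at most $2r+1$ recorded statements such that every $w$ violating none of them satisfies*
$$\max_{x\in A'}w\cdot x\ge\max_{\alpha\in A}w\cdot\alpha-\tfrac\varepsilon2d(w).$$

*Proof:* We may assume $N<n$.

(i) Project $w^*$ onto $V$ and scale it by a positive factor to obtain $u\in K_0$. The set $(1-\eta)u+\eta K_0$ lies in $K_0$ and satisfies every added constraint. Thus $\operatorname{vol}K\ge\eta^r\operatorname{vol}K_0$ throughout. Each comparison removes at least a quarter of the volume, so there are at most $r\ln(1/\eta)/\ln(4/3)\le4p\ln(1/\eta)$ of them.

(ii) Let $y$ be the difference between an alternative and its representative, so that $|c\cdot y|\le\eta$. No pair is balanced. After changing the sign of $y$ if necessary, $\{v\in K:v\cdot y<-\eta\}$ therefore has less than a quarter of the volume.

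Suppose that some $v\in K$ has $(v-c)\cdot y<-8r\eta$. Shrink $\{u\in K:u\cdot y\le c\cdot y\}$ towards $v$ by the factor $1-\frac1{4r}$. The image lies in $K$, and on it $u\cdot y<c\cdot y-2\eta\le-\eta$. Its share of the volume is at least
$$\Big(1-\frac1{4r}\Big)^r\frac1e\ge\frac3{4e}>\frac14,$$
a contradiction. Together with $-(K-c)\subseteq r(K-c)$, this gives
$$|(v-c)\cdot y|\le8r^2\eta\qquad\text{for all }v\in K.\tag{2}$$

Now write all constraints of $K$, including those of $K_0$, as $a_i\cdot(v-c)\le1$. The convex hull $G$ of the $a_i$ is the polar of $K-c$, so $-G\subseteq rG$. Number the constraints so that $a_1,\dots,a_r$ have the largest absolute determinant. By Cramer's rule, every $a_i$ is a combination of these with coefficients in $[-1,1]$.

The point $-r^{-2}(a_1+\dots+a_r)$ belongs to $G$. By Carathéodory's theorem it is a convex combination of at most $r+1$ of the $a_i$. Take these constraints together with the first $r$, and select the recorded statements that gave rise to any of them.

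Let $w$ violate no selected statement. The claim is trivial if $d(w)=0$, so by projecting and scaling assume that $w\in V$ and $d(w)=1$. Then $w$ satisfies all the constraints taken. With $t_j=a_j\cdot(w-c)$, this means that $t_j\le1$ for $j\le r$, and $\sum_{j\le r}t_j\ge-r^2$. Hence $\sum_{j\le r}|t_j|\le2r+r^2\le3r^2$.

It follows that $a_i\cdot(w-c)\le3r^2$ for every $i$, that is, $w-c\in3r^2(K-c)$. By (2),
$$|w\cdot y|\le\eta+24r^4\eta\le\varepsilon/2 .$$
Apply this to an alternative that is optimal for $w$. □

### 4.2. Building the certificate

The sublist in Proposition 1 is defined from the full order, which we do not know. Instead we build several short lists, so that each representative is covered by at least half of them. The lists can then share the cost of confirmation. The reweighting follows Clarkson [15], and the symmetry argument follows [3].

Sort the frame $B$. Put $T=\lceil2\log_2(32N)\rceil$, and give each element of $A'$ weight 1. For $t=1,\dots,T$:

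- draw $9k$ independent elements of $A'$, with probabilities proportional to the weights;
- sort the distinct elements drawn into a list $S_t$, best first;
- multiply by 4 the weight of each element not covered by $S_t$.

Abandon the attempt if some element of $A'$ is covered by fewer than $T/2$ lists. Otherwise sort the first elements of the lists, and let $\hat\alpha$ be the best. Form the following statements, omitting any of the form $\alpha\succcurlyeq\alpha$.

- With strength $\kappa$: those selected in Proposition 2, and the consecutive pairs of $B$.
- With strength $\lceil2\kappa/T\rceil$, for each $t$: the consecutive pairs of $S_t$, and the statement that $\hat\alpha$ is at least as good as the first element of $S_t$.

A statement that arises several times is included each time.

**Proposition 3.** *(i) If all outcomes agree with the true order, then so do all the statements, and this step abandons the attempt with probability at most $1/32$.*

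*(ii) Whenever the step finishes, the statements form a $\kappa$-certificate for $\hat\alpha$. There are at most $12kT$ of them, with total strength at most $21k\kappa+9kT$.*

*Proof:* (i) The first claim is immediate. For the second, fix the weights at the start of a round and consider $9k+1$ independent draws. By Proposition 1, at most $k$ of the draws form a sorted list covering them all. By Lemma 1(i), each remaining draw is covered by the sorted list of the other $9k$. By symmetry, the last draw is not covered by the first $9k$ with probability at most $k/(9k+1)<1/9$.

The expected total weight therefore grows by a factor of at most $1+3/9=4/3$ per round. An element covered by fewer than $T/2$ lists ends with weight above $2^T$. By Markov's inequality, such an element exists with probability at most $N(2/3)^T\le1/32$.

(ii) Suppose that $\hat\alpha$ is not $\varepsilon$-optimal for $w$. If $w$ violates a statement of the first kind, we are done. Otherwise $w$ sorts $B$, and Proposition 2 gives $x\in A'$ with
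$$w\cdot x>w\cdot\hat\alpha+\tfrac\varepsilon2d(w).$$
By Lemma 1(ii), $w$ violates a statement associated with each list that covers $x$. There are at least $T/2$ such lists, so the violated strength is at least $\kappa$.

Finally, there are at most $3r+1\le3k$ statements of the first kind and at most $9kT$ of the second. This gives both counts. □

## 5. Analysis of Algorithmic Approach

### 5.1. Preliminaries on noisy comparisons

The first lemma is the usual analysis of Wald's sequential test.

**Lemma 2.** *Repeat a query until the correct answer leads by $s$ or the wrong answer leads by $s'$. Conditionally on the past, the second outcome has probability at most $\lambda^{s'}$, and the expected number of queries is at most $s/(1-2\rho)$.*

*Proof:* Let $X_t$ be the lead of the correct answer after $t$ queries. For $\pi\le\rho$ we have $(1-\pi)\lambda+\pi/\lambda\le1$, so $\lambda^{X_t}$ is a non-negative supermartingale. Also, $X_t-(1-2\rho)t$ is a submartingale. Apply optional stopping to both at the stopping time truncated at $t$, and let $t\to\infty$. □

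A *duel* is this procedure with $s=s'=h$. Let
$$h_\rho=\lceil\ln100/\ln(1/\lambda)\rceil=O\big(1/(1-2\rho)\big).$$
For $h\ge h_\rho$, a duel gives the wrong outcome with probability at most $1/100$.

Noisy insertion at logarithmic cost is due to [6]. We include a proof that allows dependent errors, using a potential on pairs as in [16].

**Lemma 3.** *For each integer $R\ge1$, there is a procedure that inserts an element into a list of fewer than $m$ elements using at most $2R$ duels. If $h\ge h_\rho$ and the list is in the true order, it errs with probability at most $m^2(2/3)^R$.*

*Proof:* Give each position $i$ the weight $\omega_i=4^{-e_i}$, where $e_i$ counts the duels so far that contradict it. In each of $R$ rounds, choose a weighted median position $g$, and duel the new element with the list elements adjacent to $g$. At the end return a heaviest position.

Let $\Psi=\sum_{i<j}\omega_i\omega_j$. The set $U$ of positions not contradicted in a round is empty, or is $\{g\}$, or lies strictly on one side of $g$. In the last case $\omega(U)\le\omega(U^c)$, so the pairs inside $U$ contribute at most $\omega(U)\omega(U^c)/2$. In all cases they contribute at most $\Psi/3$. Every other term is divided by at least 4, so $\Psi$ at least halves. Hence $\Psi\le m^22^{-R}$ at the end.

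Let $E$ be the number of wrong duels. The true position has weight $4^{-E}$, so an error implies $\Psi\ge16^{-E}$. Since $\mathbb E[16^E]\le1.15^{2R}$, Markov's inequality bounds the error probability by $m^2(1.15^2/2)^R\le m^2(2/3)^R$. □

We can now complete the description of Algorithm 1. Put
$$I=M+12kT,\qquad R=\lceil2\log_2(32I^3)\rceil,\qquad H=h\lceil\log_2(32I)\rceil .$$
All sorting in Section 4 is done by insertion using Lemma 3, and a single comparison is an insertion into a list of one element. An attempt makes at most $I$ insertions, each into a list of fewer than $I$ elements, and checks at most $I$ statements. Note that $I=O(k\log N)$ and $\log I=O(\log k)$.

### 5.2. Termination, error probability and number of queries

**Theorem 1.** *Consider any of the three settings, any $A$, any $w^*\in\mathcal W$, and any user as in Section 2.2. Let $a\ge0$ be the least integer with $2^ah_0\ge h_\rho$. Then Algorithm 1 terminates almost surely. It returns an alternative that is not $\varepsilon$-optimal with probability at most $(a+2)\lambda^\kappa$. Its expected number of queries is at most*
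$$\frac{21(a+2)\,k\kappa+O\big(\max\{h_0,h_\rho\}\,k\log k\log N\big)}{1-2\rho}.$$

*Proof:* We bound the failure probability, error probability and cost of one attempt, conditionally on the history before it.

Suppose first that $h\ge h_\rho$. The attempt coincides with an ideal one, having exact insertions and the same random draws, until its first wrong insertion. By Lemma 3, a first wrong insertion occurs with probability at most $I^3(2/3)^R\le1/32$. By Propositions 2(i) and 3(i), the ideal attempt is abandoned with probability at most $1/32$. If all statements agree with the true order, Lemma 2 shows that some check fails with probability at most $I\lambda^H\le1/32$. So the attempt returns an alternative with probability above $7/8$.

Number the attempts from 0. For $i\ge a$, attempt $i$ is reached with probability at most $8^{a-i}$. The expected number of attempts is therefore at most $a+8/7$.

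Next, let $h$ be arbitrary, and suppose that an attempt proposes $\hat\alpha$ that is not $\varepsilon$-optimal for $w^*$. By Proposition 3(ii), $w^*$ violates statements of total strength at least $\kappa$. A violated statement of strength $s$ passes with conditional probability at most $\lambda^s$, so they all pass with probability at most $\lambda^\kappa$. Summing over attempts gives the error bound.

Finally, by Lemma 2 a duel costs at most $h/(1-2\rho)$ queries in expectation. A check of strength $s$ costs at most $(s+H)/(1-2\rho)$, whether or not its statement is true. An attempt thus has expected cost at most
$$\frac{2IRh+21k\kappa+9kT+IH}{1-2\rho}=\frac{21k\kappa+O(hk\log k\log N)}{1-2\rho}.$$
The expected sum of $h$ over the attempts reached is at most
$$2^ah_0\Big(1+\sum_{j\ge0}4^{-j}\Big)=O(\max\{h_0,h_\rho\}).$$
This proves the bound on the number of queries, and with it almost sure termination. □

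Taking $\varepsilon=0$ and letting $\kappa\to\infty$ gives the conclusion of Corollary 2 of [1] for Algorithm 1, with no assumption on a finite set of models, on the frequency of queries, or on ties.

## 6. Showing that the Rate Cannot Be Improved

### 6.1. Fragile sets of alternatives

**Definition 4.** *The set $A$ is $\varepsilon$-fragile if there is $w_0\in\mathcal W$ ranking $A$ strictly and, for each $\alpha\in A$, there is $w_\alpha\in\mathcal W$ such that:*

- *$\alpha$ is the only $\varepsilon$-optimal alternative for $w_\alpha$;*
- *$w_\alpha$ and $w_0$ give the same strict ranking of $A\setminus\{\alpha\}$.*

Fragility is preserved by translation, by passing to subsets and by decreasing $\varepsilon$. The $p$ unit vectors are $\varepsilon$-fragile for every $\varepsilon<1$: take $w_0$ with distinct entries, and $w_\alpha$ proportional to $\alpha+\theta w_0$ for small $\theta>0$.

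**Lemma 4.** *Let $A$ be $\varepsilon$-fragile, with $n\ge2$ elements. Let answers be wrong independently with probability exactly $\rho$. When $w^*=w_0$, every $\delta$-correct algorithm asks at least*
$$\frac{n-1}{2D}\ln\frac1{4\delta}$$
*queries in expectation.*

*Proof:* Let $\mathrm{kl}(x,y)$ be the divergence between Bernoulli distributions with parameters $x$ and $y$. We use the change-of-measure inequality [17, Lemma 1]. For two answer models and an event $E$ determined at termination, $\mathrm{kl}(\Pr_0E,\Pr_1E)$ is at most the sum, over queries, of the expected number of times the query is asked under the first model, multiplied by the divergence between its two answer distributions.

Compare $w_0$ with $w_\alpha$. Only queries involving $\alpha$ contribute, each at most $\mathrm{kl}(\rho,1-\rho)=D$. Let $\tau_\alpha$ count those queries, and let $E_\alpha$ be the event that the output is not $\alpha$. Under $w_\alpha$ this event has probability at most $\delta$. Since $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$,
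$$D\,\mathbb E_0[\tau_\alpha]\ge{\Pr}_0[E_\alpha]\ln(1/\delta)-\ln2 .$$
Sum over $\alpha$. Each query is counted twice, the probabilities sum to $n-1$, and $n\le2(n-1)$. □

### 6.2. Real and integer scores

Our building block is a version of the three-dimensional example of [3]. For integers $i,j\ge1$, put
$$g_i=8^i(-i^2,\,i,\,-1),\qquad v_j=(2,\,4j,\,2j^2-1).$$
Then $v_j$ is non-negative, and
$$v_j\cdot g_i=8^i\big(1-2(i-j)^2\big).\tag{3}$$
This is positive for $i=j$ and negative otherwise. It is strictly decreasing along the indices $i\ne j$, because $2(i-j)^2-1$ shrinks by a factor of at most 7 from one such index to the next.

**Example 1.** *The values of $(g_1,g_2,g_3)$ are $(8,-64,-3584)$ under $v_1$, $(-8,64,-512)$ under $v_2$, and $(-56,-64,512)$ under $v_3$. Each $v_j$ puts $g_j$ first and leaves the other two in index order.*

We need to combine $\lfloor p/3\rfloor$ copies without reducing the margin, and so that comparisons between copies reveal nothing further. We do this by using the $g_i$ as steps of a single walk.

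**Proposition 4.** *For $p\ge3$ and every integer $m\ge1$, there is a $32^{-m}$-fragile subset of $\{0,\dots,32^m\}^p$ with $m\lfloor p/3\rfloor$ elements.*

*Proof:* Form $P=\lfloor p/3\rfloor$ blocks of three coordinates. Start at the origin, and go through the pairs $(i,b)$, for $i\le m$ and $b\le P$, in lexicographic order. For each pair:

1. add $g_i$ in block $b$;
2. record the current point as the alternative $\alpha_{i,b}$;
3. add $8^i(-1,0,0)$ in block $b$.

Let $w_0$ be proportional to the vector equal to $(1,0,0)$ in every block. Every step decreases its value, so it ranks the alternatives strictly in order of creation.

Fix $(j,b)$, and let $v$ equal $v_j$ in block $b$ and zero elsewhere. By (3), the only step that increases the value of $v$ is the one arriving at $\alpha_{j,b}$. It gains $8^j$, and the next step loses $2\cdot8^j$. The other alternatives therefore have values that are at most 0, and are non-increasing in order of creation. On the other hand,
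$$v\cdot\alpha_{j,b}=8^j\Big(1-\sum_{s=1}^{j-1}\frac{2s^2+1}{8^s}\Big)\ge8\Big(1-\frac{193}{343}\Big)>3 .$$
The range $d(v)$ is at most the total absolute change along the walk, so
$$d(v)\le3m^2\sum_{i\le m}8^i\le4m^28^m\le32^m .$$
Thus $\alpha_{j,b}$ beats every other alternative by strictly more than $32^{-m}d(v)$. This remains true for $v+\theta w_0$ when $\theta>0$ is small, and that vector ranks the other alternatives exactly as $w_0$ does. Normalising it gives the required element of $\mathcal W$.

Each coordinate is an integer, and changes in total by at most $\sum_{i\le m}8^i(i^2+1)\le32^m$. A translation completes the proof. □

After scaling these sets into $[0,1]^p$, the margin exceeds $128^{-m}$ in absolute terms, because the entries of $v_j$ sum to at most $7m^2$. So the order of the lower bound in (a) is the same for absolute regret.

### 6.3. Binary scores

To obtain $p\log p$ alternatives with binary scores, we simulate large integers by the alternating sums that Lindström [18] used for coin weighing.

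**Proposition 5.** *If $t\ge12$ is an integer and $p\ge6\cdot2^t$, there is a $0$-fragile subset of $\{0,1\}^p$ with at least $2^{t-1}\lfloor(t-2)/10\rfloor$ elements.*

*Proof:* Put $m=\lfloor(t-2)/10\rfloor$. List the subsets of $\{1,\dots,t\}$ of size at least $t/2$ as $U_1,\dots,U_P$, in non-decreasing order of size. Then $P\ge2^{t-1}$, and each $U_a$ has at least $2^{t/2-1}\ge32^m$ subsets of even size.

Consider vectors $e$ indexed by the subsets $X$ of $\{1,\dots,t\}$, and the linear maps
$$\varphi_b(e)=\sum_{X\subseteq U_b}(-1)^{|X|}e(X).$$
For an integer $0\le z\le32^m$, choose $z$ even-sized subsets of $U_a$. Let $e_{a,z}(X)$ be 1 if $X\cap U_a$ is one of them, and 0 otherwise. Then $\varphi_a(e_{a,z})=z$. If $b>a$, there is an element of $U_b\setminus U_a$. Toggling it pairs off the terms of the sum, so $\varphi_b(e_{a,z})=0$.

For $a\le P$ and $i\le m$, define
$$\alpha_{a,i}=(e_{a,\,8^ii^2},\ e_{a,\,8^ii},\ e_{a,\,8^i}),\qquad\Phi_b(x,y,z)=\big(-\varphi_b(x),\ \varphi_b(y),\ -\varphi_b(z)\big).$$
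Then $\Phi_a(\alpha_{a,i})=g_i$, and $\Phi_b(\alpha_{a,i})=0$ for $b>a$. Given $u_1,\dots,u_P\in\mathbb R^3$, the linear function $F=\sum_bL^b\,u_b\cdot\Phi_b$ therefore satisfies
$$F(\alpha_{a,i})=L^a\big(u_a\cdot g_i+O(1/L)\big)\qquad\text{as }L\to\infty .$$

Take $L$ large. If every $u_b$ is $(1,0,0)$, the values are negative and strictly decreasing in the lexicographic order of $(a,i)$. Now replace a single $u_b$ by $v_j$. By (3), $\alpha_{b,j}$ becomes the only alternative of positive value, and the order of the others is unchanged.

It remains to make the weights non-negative. Append the complement of every coordinate, which brings the number of coordinates to $6\cdot2^t$. A term $-cx$ with $c>0$ equals $c(1-x)$ up to a constant, so each of these functions can be given non-negative weights. Normalise the weights, and pad with zero coordinates. □

List this set as $y_1,y_2,\dots$ in the order of $w_0$. For $i\ge2$, the vector $w_{y_i}$ is positive on $y_i-y_1$ and negative on all $y_{j+1}-y_j$ with $j+1<i$. The list is therefore conically independent in the sense of [5], and the conic dimension of $\{0,1\}^p$ is $\Theta(p\log p)$.

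### 6.4. The optimal rate

Fix a setting, together with $p$, $n$, $\rho$ and $\delta$. Let $Q$ be the worst case, over sets of at most $n$ alternatives in that setting, of the best expected number of queries that a $\delta$-correct algorithm can guarantee over all users.

**Theorem 2.** *For $p\ge3$, $n\ge2$, $0<\rho<1/2$ and $0<\delta\le1/8$, the bounds (1) hold in all three settings.*

*Proof:* For the upper bound, apply Theorem 1 with $h_0=h_\rho$, so that $a=0$, and with $\kappa=\lceil\ln(2/\delta)/\ln(1/\lambda)\rceil$.

For the lower bound, we use the largest of the following fragile sets.

- In (a), the unit vectors and Proposition 4 give sizes $p$ and $\lfloor p/3\rfloor\lfloor\log_{32}(1/\varepsilon)\rfloor$. The larger is $\Omega(p\log(16/\varepsilon))$.
- In (b), they give sizes $p$ and $\lfloor p/3\rfloor\lfloor\log_{32}q\rfloor$, and Proposition 5 gives $\Omega(p\log p)$ for $p\ge6\cdot2^{12}$. The largest is $\Omega(p\log(4pq))$.
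- In (c), Proposition 4 gives arbitrarily large sets.

Passing to a subset if necessary, we obtain an $\varepsilon$-fragile set with between 2 and $n$ elements, whose size is $\Omega(k)$. Apply Lemma 4, noting that $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$. □

**Corollary 1.** *Under the same conditions, $Q=\Theta\big(k\ln(1/\delta)/D\big)$, with universal constants, whenever*
$$\ln(1/\delta)\ge\frac{D}{(1-2\rho)^2}\,\log k\,\log N .$$

The factor $D/(1-2\rho)^2$ lies between 2 and 5 for all $\rho\in[0.01,1/2)$.

The proof of Lemma 4 uses correctness only for $w_0$ and the vectors $w_\alpha$. The lower bound thus holds even if the user is known to be one of at most $n+1$ given models. In particular, it applies to every query strategy in the framework of [1].

## 7. Conclusions and Discussion

We have strengthened the convergence theorem of [1] to a quantitative one that holds for every weights vector, and shown that its worst-case rate is optimal up to a universal constant. Asymptotically, dividing the error probability by $e$ costs $\Theta(p\log(1/\varepsilon)/D)$ further queries for an $\varepsilon$-optimal recommendation. It costs $\Theta(p\log(pq)/D)$ for an exact recommendation with integer scores.

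Two limitations should be noted. First, the upper bound is for Algorithm 1, and not for the two query methods of [1]. It counts queries only: the algorithm uses volumes, centroids and a largest simplex, and we make no claim about real-time use. Second, for constant $\delta$ and $\rho$ the two sides of (1) differ by a factor $O(\log k\log N)$. We leave open whether $\Theta(k\log(1/\delta))$ remains the answer, for fixed $\rho$, at every confidence level in settings (a) and (b).

## References

[1] G. Escamocher, S. Pourkhajouei, F. Toffano, P. Viappiani, N. Wilson, Interactive preference elicitation under noisy preference models: an efficient non-Bayesian approach, Int. J. Approx. Reason.

[2] D. Nanongkai, A. Lall, A. Das Sarma, K. Makino, Interactive regret minimization, in: Proc. SIGMOD, 2012.

[3] D. M. Kane, S. Lovett, S. Moran, J. Zhang, Active classification with comparison queries, in: Proc. FOCS, 2017. arXiv:1704.03564.

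[4] G. Zhang, N. Tatti, A. Gionis, Finding favourite tuples on data streams with provably few comparisons, in: Proc. KDD, 2023. arXiv:2307.02946.

[5] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, D. P. Woodruff, Combinatorial optimization using comparison oracles, 2025. arXiv:2511.15142.

[6] U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with noisy information, SIAM J. Comput. 23 (1994) 1001–1018.

[7] Q. Chen, R. C.-W. Wong, Finding best tuple via error-prone user interaction, in: Proc. ICDE, 2023.

[8] Q. Chen, R. C.-W. Wong, Robust best point selection under unreliable user feedback, Proc. VLDB Endow. 17 (11) (2024) 2681–2693.

[9] Z. Karnin, Verification based solution for structured MAB problems, in: Proc. NIPS, 2016.

[10] G. C. Shephard, Combinatorial properties of associated zonotopes, Canad. J. Math. 26 (1974) 302–321.

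[11] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960) 1257–1261.

[12] T. Bonnesen, W. Fenchel, Theorie der konvexen Körper, Springer, 1934.

[13] I. Bárány, M. Katchalski, J. Pach, Quantitative Helly-type theorems, Proc. Amer. Math. Soc. 86 (1982) 109–114.

[14] G. Ivanov, M. Naszódi, Quantitative Steinitz theorem: a polynomial bound, Bull. Lond. Math. Soc. 56 (2) (2024) 796–802.

[15] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488–499.

[16] D. Golovin, A. Krause, D. Ray, Near-optimal Bayesian active learning with noisy observations, in: Proc. NIPS, 2010.

[17] E. Kaufmann, O. Cappé, A. Garivier, On the complexity of best-arm identification in multi-armed bandit models, J. Mach. Learn. Res. 17 (2016) 1–42.

[18] B. Lindström, On Möbius functions and a problem in combinatorial number theory, Canad. Math. Bull. 14 (1971) 513–516.
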